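# Large-Signal Prediction Bounds for Nonlinear Diffusion Networks from Impulse Response/Equilibrium Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—An impulse response/equilibrium model (IREM) is built from an equilibrium curve and small-signal impulse responses. This paper bounds what these data imply for a nonlinear diffusion network of unknown size and topology, with one terminal, linear conductances, and monotone storage. When every storage element is mildly nonlinear, the $L^2$ error of the IREM is bounded for all inputs applied from rest. When the nonlinearity is arbitrarily strong, an explicit formula gives a charging current that, from rest, respects a voltage limit over a given horizon. For every data set, no guarantee that tolerates arbitrarily small data errors can exceed it by more than a factor of 8. For single-material networks whose equilibrium curve has slope ratio at most $\kappa$, the data determine the largest safe current within a factor of order $\log\kappa/\log\log\kappa$, and this order is sharp. The IREM itself can overestimate that current by a factor of order $\kappa$.

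## I. Introduction

The subject of this paper is the prediction of large excursions of a nonlinear system from experiments that probe it only near equilibrium. A predictive controller needs such predictions to decide whether a proposed input will violate a constraint. The decision is hardest when the system is driven far from equilibrium, when its order is too large for identification, and when some of the constrained variables are not measured.

Vincent and Wakin [1] study a predictor that needs very little data, the impulse response/equilibrium model (IREM). With one input and in continuous time, it reads

$$\hat y(t)=\phi(x(t))+Ru(t)+\int_0^t g(t-\tau)u(\tau)\,d\tau,\qquad \dot x=u. \tag{1}$$

Here $\phi$ is the equilibrium curve, and $R$ and $g$ come from a pulse experiment. In practice $g$ is scheduled on $x$. The bounds in [1] control the error caused by an unknown state when the system is itself an unscheduled IREM. They leave open how well the experiments describe a physical system under a large input.

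Our aim is to answer this question for the diffusion network

$$\frac{d}{dt}Q_i(v_i)=\sum_{j=0}^n w_{ij}(v_j-v_i),\quad i=1,\dots,n,\qquad u=\sum_{j=1}^n w_{0j}(v_0-v_j). \tag{2}$$

The input $u$ is the current into a terminal, and the output $y=v_0$ is the terminal voltage. The potentials $v_1,\dots,v_n$ are unmeasured. The order $n$, the conductances $w_{ij}$, and the increasing storage functions $Q_i$ are all unknown.

As an example, consider a battery electrode represented by a resistive network that feeds a collection of storage sites. Each $Q_i$ is an inverse open-circuit voltage curve, and its slope is very large on a voltage plateau. A two-point finite-volume model of diffusion in a particle with concentration-dependent diffusivity also has the form (2), with $v$ the integral of the diffusivity over concentration. Fast charging asks how much charge can be delivered in time $T$ without exceeding a limit $V$. Power estimation asks for the largest constant current with the same property [2].

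We first bound the error of (1) for arbitrary inputs when every $Q_i$ is nearly linear. We then remove this assumption. The main result is a safe current, computed from the impulse responses, that is valid for every network with those responses and is within a factor of 8 of the best robust guarantee. For networks made of one material we also give an upper bound, and we find the sharp order of the uncertainty that remains. None of the constants depends on $n$ or on the topology.

Families of linearizations have long been studied in gain scheduling [3], [4] and in structure detection [5]. Systems with the same frozen models can respond differently, and [6] bounds the difference in terms of the scheduling speed and a mismatch of state bases. The bounds here require neither slow inputs nor a state basis. Symmetrization [7], [8] compares a diffusion problem with a radial one of the same volume, whereas our comparison systems are fixed by terminal measurements. The proofs borrow four classical ideas: time-shift multipliers [9], capacity estimates for level sets [10], Kac's inequality for strings (see [11]), and the discretizing sequences of interpolation theory [12].

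## II. Notation

Let $a^+=\max(a,0)$, let $\mathbf 1$ be a vector of ones, and let $\|\cdot\|$ be the $L^2$ norm in time. Inputs are bounded and measurable. Sums over $i$ run from $1$ to $n$ unless otherwise shown.

**Definition 1.** System (2) is a *diffusion network* if the weights $w_{ij}=w_{ji}\ge0$ define a connected graph on $\{0,\dots,n\}$ and $Q_i(v)=\int_0^v C_i$, where each capacitance $C_i$ is piecewise continuous, right-continuous, and bounded above and away from zero. It is a *ladder* if the graph is a path starting at node $0$, and a *star* if every edge meets node $0$. It is *single-material* if the $Q_i$ are constant multiples of one function.

Write $Q=\sum_iQ_i$ and $C=\sum_iC_i$. The charge $x=\sum_iQ_i(v_i)$ satisfies $\dot x=u$. At equilibrium all potentials share a level $\ell=\phi(x)$, where $\phi=Q^{-1}$. *Rest* means equilibrium at $\ell=0$. The linearization at level $\ell$ has impedance

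$$Z_\ell(s)=R+\frac{1}{sC(\ell)}+\int_0^\infty e^{-st}g_\ell(t)\,dt,$$

where $R=1/\sum_jw_{0j}$, and admittance $Y_\ell=1/Z_\ell$. The *data* of the network are $\phi$, $R$, and the impulse responses $g_\ell$.

Let $\mathcal E(f,h)=\frac12\sum_{i,j=0}^n w_{ij}(f_i-f_j)(h_i-h_j)$ and $z_i=Q_i(v_i)$. Then (2) says that

$$\sum_i\dot z_ih_i+\mathcal E(v,h)=uh_0\qquad\text{for all }h\in\mathbb R^{n+1}. \tag{3}$$

We use the following standard facts from circuit theory [13] and the theory of cooperative systems [14].

**Lemma 1.** For $s>0$,

$$Y_\ell(s)=\min_{h_0=1}\Big\{\mathcal E(h,h)+s\sum_iC_i(\ell)h_i^2\Big\}. \tag{4}$$

A network with constant capacitances $m_i$ has admittance

$$Y(s)=\sum_k\frac{\mu_ks}{1+s\tau_k},\qquad \mu_k,\tau_k>0,\quad\sum_k\mu_k=\sum_im_i. \tag{5}$$

This is also the admittance of the star with capacitances $\mu_k$ and conductances $\mu_k/\tau_k$ (the *Foster form*). It is also that of a ladder with positive elements, the same total capacitance, and first resistance $R$ (the *Cauer form*).

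For a single-material network, write $Q_i=m_iQ$, and call the $m_i$ *shares*. Then $Y_\ell(s)=Y(sC(\ell))$, with $Y$ as in (5). Using the Foster or Cauer capacitances as shares gives a nonlinear star and a nonlinear ladder with exactly the same data. We call these the Foster and Cauer forms of the network.

**Lemma 2.** Consider two trajectories of (2) with $v_i(0)\le v_i'(0)$ for $i\ge1$. If either $u\le u'$ or $y\le y'$ at all times, then $v_i\le v_i'$ at all times for $i\ge0$. If $u$ or $y$ is held constant and $\dot z(0)\ge0$ componentwise, then $\dot z(t)\ge0$ for all $t\ge0$.

## III. Mildly Nonlinear Case

We begin with the setting for which the IREM was proposed. Define

$$M_0=\int_0^\infty g_0(t)\,dt,\qquad M_1=\sup_\ell\int_0^\infty t\,g_\ell(t)\,dt.$$

**Theorem 1.** Suppose a diffusion network satisfies $|C_i(\ell)/C_i(0)-1|\le\gamma<1$ for all $i$ and $\ell$. Let $\hat y$ be given by (1) with $g=g_0$. For every input applied from rest, and on every interval $[0,T]$,

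$$\|y-\hat y\|\le\frac{\gamma}{1-\gamma}\left(\frac{M_0}{2}+\frac52\sqrt{\frac{M_1}{C(0)}}\right)\|u\|.$$

The proof is given in Section V. The gain does not depend on the amplitude or speed of the input, or on the horizon. For a single-material network, $\gamma$ can be read from the slope of $\phi$, so the whole bound is available from the data.

## IV. Strongly Nonlinear Case

We now allow arbitrary capacitances. Fix a voltage limit $V>0$ and a horizon $T>0$.

**Definition 2.** Among inputs that are applied from rest and keep $y\le V$ on $[0,T]$, let $X_{\max}$ be the largest delivered charge $x(T)$, and let $I_{\max}$ be the largest constant current. The *slope ratio* of $\phi$ is $\sup C/\inf C$, taken over $[0,V]$.

By Lemma 2, $X_{\max}$ is attained by holding $y=V$. Section V shows that

$$TI_{\max}\le X_{\max}\le2TI_{\max}. \tag{6}$$

The IREM can be badly optimistic about these quantities. Let $V=T=1$ and $\kappa>1$. Let $q(0)=0$, with $q$ having slope $\kappa$ below $1/\kappa$ and slope $1$ above. Take the star with $Q_1=q$, $Q_2=\kappa q$, $w_{01}=\kappa^2$, and $w_{02}=1/\kappa$. While $x<1+\kappa$, the IREM coincides with the linearization at rest, whether or not it is scheduled. For a constant current $I\le\kappa$ it predicts $\hat y\le I(\kappa^{-2}+\kappa^{-1})$, so it accepts $I=\kappa-1$. In fact $I_{\max}\le X_{\max}\le q(1)+w_{02}=2$.

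This raises two questions.

- Can the same data certify a safe current, however strong the nonlinearity?
- How much uncertainty about $I_{\max}$ and $X_{\max}$ is unavoidable?

For the first question, define

$$A(I)=\int_0^V\sup_{s>0}\frac1s\left(\frac{1}{Z_\ell(s)}-\frac{I}{V-\ell}\right)d\ell,\qquad I\ge0. \tag{7}$$

The integrand lies between $0$ and $C(\ell)$. The function $A$ is continuous and nonincreasing, and $A(0)=Q(V)$ is the equilibrium capacity. Let $I_{\rm lo}>0$ be the unique solution of

$$A(I_{\rm lo})=TI_{\rm lo}. \tag{8}$$

The next two theorems form the main result.

**Theorem 2.** The following hold for every diffusion network.

- Under a constant current $I>0$ from rest, $y(t)\ge V$ implies $x(t)\ge A(I)$.
- If $v_i(0)\le0$ for $i\ge1$ and $u\le I_{\rm lo}$ on $[0,T]$, then $y$ and all internal potentials stay at or below $V$ on $[0,T]$. In particular, $I_{\max}\ge I_{\rm lo}$.
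- From the same initial states, any input with $\int_0^\infty u^+dt<TI_{\rm lo}$ gives $y\ge V$ for a total time less than $T$.

Formula (7) uses only exponentially weighted integrals of the impulse responses. No realization or order estimate is needed. Restricting the supremum to a few values of $s$ still gives a safe current. If $Z_\ell$ is wrong by at most a factor $1+\epsilon$, then so is $I_{\rm lo}$.

**Theorem 3.** Every ladder satisfies $X_{\max}\le8TI_{\rm lo}$. Moreover, given any diffusion network, any $V>0$, and any $\epsilon>0$, there is a ladder with the same $\phi$ and $R$ such that

$$(1+\epsilon)^{-1}\le Z'_\ell(s)/Z_\ell(s)\le1+\epsilon\qquad(s>0,\ 0\le\ell<V)$$

and $X'_{\max}\le8(1+\epsilon)TI_{\rm lo}$ for every $T$. Primes refer to the ladder, and $I_{\rm lo}$ to the given network. For a single-material network, the Cauer form achieves this with $\epsilon=0$.

Thus, for each data set, any current above $8I_{\rm lo}$ is unsafe for networks that match the data arbitrarily closely.

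For the second question, some restriction is needed. Take $V=T=1$ and a star with $n$ unit conductances. In one network, let $C_1=n$ and let all other capacitances be $1/n$. In another, assign the capacitance $n$ to node $j$ instead when $\ell\in[(j-1)/n,j/n)$. Both have the data of the same linear system. The first has $X_{\max}\le2$. In the second, with $y=1$, each node $j\le n/2$ draws a current of at least $1/2$ until it holds unit charge, so $X_{\max}\ge\lfloor n/2\rfloor/2$.

For single-material networks the uncertainty is far smaller. Let $\sigma$ have Laplace transform $Y(s)/s$. Up to a change of time scale, $\sigma$ is the small-signal current that follows a unit voltage step. Define

$$I_{\rm hi}=4\int_0^\infty\dot\psi(t)\sigma(t)\,dt,\qquad\text{where}\quad T\dot\psi=Q(V-\psi),\quad\psi(0)=0. \tag{9}$$

In this case both $I_{\rm lo}$ and $I_{\rm hi}$ are determined by $\phi$ and a single pulse experiment.

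**Theorem 4.** For every single-material diffusion network,

$$\tfrac18X_{\max}^{\rm Cauer}\le TI_{\rm lo}\le TI_{\max}\le X_{\max}\le TI_{\rm hi}\le8X_{\max}^{\rm Foster}.$$

The two classical realizations are indistinguishable for small signals. Under charging they are, within a factor of 8, the slowest and the fastest single-material networks with the given data. The last theorem says how far apart they can be.

**Theorem 5.** There are absolute constants $c_1,c_2>0$ such that the following hold for all $\kappa\ge16$.

- Every single-material diffusion network with slope ratio at most $\kappa$ satisfies
$$I_{\rm hi}\le c_1\frac{\log\kappa}{\log\log\kappa}\,I_{\rm lo}.$$
- For $V=T=1$, there are two single-material diffusion networks with identical data and slope ratio at most $\kappa$ whose values of $X_{\max}$, and of $I_{\max}$, differ by a factor of at least $c_2\log\kappa/\log\log\kappa$.

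The error of order $\kappa$ in the first example therefore comes from the form of (1). The data support a much more accurate prediction.

## V. Proofs of Theorems 1–5

The first proof splits the error into an equilibrium part and a transient part.

*Proof of Theorem 1.* By causality, we may set $u=0$ outside $[0,T]$ and take norms over $\mathbb R$. In this proof $v=(v_1,\dots,v_n)$. Eliminating $v_0$ from (2) gives

$$\dot z=-Kv+bu,\qquad y=b^Tv+Ru,$$

where $b_j=Rw_{0j}$ and $K$ is symmetric positive semidefinite with null space spanned by $\mathbf 1$.

Let $D_\ell=\operatorname{diag}C_i(\ell)$, $H_\ell=D_\ell^{-1}K$, and $p_\ell=D_\ell^{-1}b-\mathbf 1/C(\ell)$. In the inner product defined by $D_\ell$, the matrix $H_\ell$ is self-adjoint, $p_\ell\perp\mathbf 1$, and $g_\ell(t)=\langle p_\ell,e^{-tH_\ell}p_\ell\rangle$. The solution $\rho_\ell\perp\mathbf 1$ of $H_\ell\rho_\ell=p_\ell$ therefore satisfies

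$$\rho_\ell^TD_\ell\rho_\ell=\int_0^\infty t\,g_\ell(t)\,dt\le M_1.$$

From now on, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $D_0$. Put $\ell(t)=\phi(x(t))$ and $\bar v=\langle\mathbf 1,v\rangle/C(0)$. Then

$$y-\hat y=(\bar v-\ell)+\big(\langle p_0,v\rangle-g_0*u\big). \tag{10}$$

**Equilibrium part.** Write $e_i=Q_i(v_i)-Q_i(\ell)=\bar C_i(v_i-\ell)$, where $|\bar C_i/C_i(0)-1|\le\gamma$. Then $\mathbf 1^Te=0$ and $\dot e=-Kv+K\rho_\ell u$. With $S=\sum_i\bar C_i(v_i-\ell)^2$ and $K^\dagger$ the pseudo-inverse of $K$,

$$\frac12\frac{d}{dt}e^TK^\dagger e=-S+e^T\rho_\ell u\le-S+\Big(\frac{1+\gamma}{1-\gamma}M_1S\Big)^{1/2}|u|.$$

Hence $\int S\,dt\le\frac{1+\gamma}{1-\gamma}M_1\|u\|^2$. Also, $e$ decays exponentially after time $T$, so $\dot v\in L^2$. Since $\mathbf 1^Te=0$,

$$C(0)(\bar v-\ell)=\sum_i(C_i(0)-\bar C_i)(v_i-\ell).$$

The Cauchy–Schwarz inequality now gives

$$\|\bar v-\ell\|\le\frac{\gamma\sqrt{1+\gamma}}{1-\gamma}\sqrt{\frac{M_1}{C(0)}}\,\|u\|. \tag{11}$$

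**Transient part.** Let $r_i=Q_i(v_i)/C_i(0)-v_i$, which is a $\gamma$-Lipschitz function of $v_i$. Then

$$\dot v+H_0v=D_0^{-1}bu-\dot r. \tag{12}$$

Write $g_0(t)=\sum_k\alpha_ke^{-\lambda_kt}$ with $\alpha_k\ge0$ and $\lambda_k>0$, and let

$$W(\omega)=|(\mathrm i\omega+H_0)^{-1}p_0|^2=\sum_k\frac{\alpha_k}{\lambda_k^2+\omega^2}.$$

For $\dot f\in L^2$, with $\mathcal F$ the Fourier transform, define

$$[f]^2=\frac1{2\pi}\int W\,|\mathcal F\dot f|^2d\omega=\frac12\int_0^\infty\big(-\dot g_0(\tau)\big)\,\|f(\cdot+\tau)-f\|^2d\tau.$$

The equality follows from $\int_0^\infty\lambda e^{-\lambda\tau}(1-\cos\omega\tau)\,d\tau=\omega^2/(\lambda^2+\omega^2)$. The second expression shows that $[r]\le\gamma[v]$.

The matrix $\mathrm i\omega(\mathrm i\omega+H_0)^{-1}$ is a contraction, and it maps $D_0^{-1}b$ to a vector of squared norm $1/C(0)+\omega^2W$. Since $W\le M_1$ and $|\omega|W\le M_0/2$, equation (12) gives

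$$[v]\le\big(\sqrt{M_1/C(0)}+M_0/2\big)\|u\|+[r].$$

By (12) again, the last term of (10) has norm at most $[r]$, and

$$[r]\le\frac{\gamma}{1-\gamma}\big(\sqrt{M_1/C(0)}+M_0/2\big)\|u\|.$$

Adding (11) and using $1+\sqrt2<5/2$ completes the proof. ∎

For strong nonlinearity, we test the linearization at each level against a truncation of the actual nonlinear state. For $0\le\ell<V$, define

$$\chi_\ell(a)=\min\Big\{\frac{(a-\ell)^+}{V-\ell},1\Big\},\qquad P_\ell=\sum_{i:\,v_i>\ell}C_i(\ell),\qquad G_\ell=\sum_i\int_0^{v_i}C_i(a)\chi_\ell(a)\,da.$$

Note that $G_\ell\ge0$ and

$$\int_0^VP_\ell\,d\ell\le\sum_iz_i^+. \tag{13}$$

**Lemma 3.** Along any trajectory, let $h_i=\chi_\ell(v_i)$ for $i\ge0$. Then

$$(V-\ell)\,\mathcal E(h,h)\le uh_0-\sum_i\dot z_ih_i=uh_0-\dot G_\ell. \tag{14}$$

Whenever $y\ge V$, and for every $s>0$,

$$Y_\ell(s)\le\mathcal E(h,h)+sP_\ell. \tag{15}$$

*Proof.* The function $\chi_\ell$ is nondecreasing with Lipschitz constant $1/(V-\ell)$. Hence $(V-\ell)(h_i-h_j)^2\le(h_i-h_j)(v_i-v_j)$, and (14) follows from (3). If $y\ge V$, then $h_0=1$, so $h$ is admissible in (4). Since $0\le h_i\le1$, and $h_i=0$ when $v_i\le\ell$, we obtain (15). ∎

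*Proof of Theorem 2.* Under a constant current $I$ from rest, Lemma 2 gives $\dot z\ge0$ and $z\ge0$. If $y(t)\ge V$, then (14) and (15) give

$$P_\ell\ge\frac1s\Big(Y_\ell(s)-\frac{I}{V-\ell}\Big)\qquad\text{for all }s>0.$$

Take the supremum over $s$, integrate over $\ell$, and use (13). This proves the first statement.

For $I=I_{\rm lo}$, the first statement and (8) show that $y(t)\ge V$ forces $t\ge T$. By continuity, $y\le V$ on $[0,T]$. Lemma 2 extends this to smaller inputs and lower initial states. Comparison with the equilibrium at level $V$ then bounds the internal potentials.

For the third statement, let $X=\int_0^\infty u^+dt$. Comparison with the response from rest to $u^+$ gives $\sum_iz_i^+\le X$ at all times. Since $G_\ell$ vanishes initially, (14) gives $\int_0^\infty\mathcal E(h,h)\,dt\le X/(V-\ell)$.

Suppose $y\ge V$ on a set of times of measure $T$, and let $\bar P_\ell$ be the average of $P_\ell$ over this set. Averaging (15) gives

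$$Y_\ell(s)\le\frac{X/T}{V-\ell}+s\bar P_\ell.$$

By (13), $A(X/T)\le X$. By (8), this means $X\ge TI_{\rm lo}$, contrary to the assumption. ∎

All the upper bounds come from the next lemma. Call $f\in\mathbb R^{n+1}$ *superharmonic* if $f_0=0$ and $\sum_jw_{ij}(f_i-f_j)\ge0$ for each $i\ge1$.

**Lemma 4.** If $f$ is superharmonic, then

$$X_{\max}\le\sum_iQ_i(V-f_i)^++T\sum_jw_{0j}f_j.$$

*Proof.* Replace $f$ by $\min(f,V)$. This is superharmonic and does not increase the right side. Start the network at $v=V-f\ge0$ and hold $y=V$. Then $\dot z(0)\ge0$, so the potentials increase and the current never exceeds its initial value $\sum_jw_{0j}f_j$. The right side therefore bounds the charge at time $T$. By Lemma 2, this trajectory dominates every trajectory from rest with $y\le V$. ∎

Under the constant current $I_{\max}$ we have $y(T)=V$, and $f=V-v(T)$ is superharmonic. Lemma 4 then gives the second inequality in (6). The first is immediate.

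*Proof of Theorem 3.* In a ladder, let $\xi_i$ be the resistance between the terminal and node $i$. Put $I=I_{\rm lo}$. The vector $f_i=4I\xi_i$ is superharmonic, so Lemma 4 gives

$$X_{\max}\le\int_0^VB_\ell\,d\ell+4IT,\qquad B_\ell=\sum_{i:\,\xi_i<d_\ell}C_i(\ell),\qquad d_\ell=\frac{V-\ell}{4I}.$$

Suppose $B_\ell>0$. Let $\theta\in[0,1]$ be the least value of the minimizer in (4) over the nodes with $\xi_i<d_\ell$. Then

$$Y_\ell(s)\ge\frac{(1-\theta)^2}{d_\ell}+sB_\ell\theta^2\ge\Big(d_\ell+\frac1{sB_\ell}\Big)^{-1},$$

which is one half of Kac's inequality. At $s=1/(d_\ell B_\ell)$ we have $Y_\ell(s)\ge1/(2d_\ell)$, while $I/(V-\ell)=1/(4d_\ell)$. The integrand of (7) is therefore at least $B_\ell/4$. Hence $X_{\max}\le4A(I)+4IT=8IT$. This proves the first assertion, and with it the assertion about the Cauer form.

For a general network, choose $\delta$ with $e^{2\delta}=1+\epsilon$. Split $[0,V)$ into finitely many intervals, on each of which there are constants $m_i>0$ with

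$$\sum_im_i=1,\qquad e^{-\delta}m_i\le C_i(\ell)/C(\ell)\le e^\delta m_i.$$

By (4), replacing $C_i(\ell)$ with $m_iC(\ell)$ changes $Y_\ell$ by a factor between $e^{-\delta}$ and $e^\delta$.

On each interval, take the Cauer form for these shares. Place the nodes of all these ladders on one resistive line, each at its resistance from the terminal, and merge coincident nodes. On each interval, assign share zero to the nodes that do not belong to its ladder. Such nodes do not affect the minimum in (4).

Every one of these ladders has its first node at resistance $R$. To make all shares positive, take the fraction $1-e^{-\delta}$ of the first node's share and spread it evenly over all nodes. No share drops below $e^{-\delta}$ times its previous value, so neither does the admittance. The admittance does not increase, because the previous minimizer is nonnegative and nonincreasing along the line. Continue the shares as constants outside $[0,V)$.

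The resulting ladder has the same $\phi$ and $R$, and $e^{-2\delta}Y_\ell\le Y'_\ell\le e^\delta Y_\ell$. It follows that $A'(e^\delta I)\le e^\delta A(I)$, so $I'_{\rm lo}\le e^\delta I_{\rm lo}$. Applying the first assertion completes the proof. ∎

To prove Theorem 4, we build a superharmonic vector from the linear step response.

*Proof of Theorem 4.* Only the last two inequalities remain. Let $L$ be the graph Laplacian with row and column $0$ deleted, and let $H=\operatorname{diag}(m_i)^{-1}L$. Both $e^{-tH}$ and $H\mathbf 1$ have nonnegative entries. Thus each component of $\pi(t)=e^{-tH}H\mathbf 1$ is a probability density on $t>0$. Taking Laplace transforms shows that

$$\sum_im_i\pi_i(t)=\sigma(t)=\sum_k\frac{\mu_k}{\tau_k}e^{-t/\tau_k}.$$

The function $\psi$ in (9) increases from $0$ to $V$. Let $F=\int_0^\infty\psi\,\pi\,dt$, and set $F_0=0$. Integration by parts gives $HF=\int_0^\infty\dot\psi\,\pi\,dt\ge0$. Hence $F$ is superharmonic, and

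$$\sum_jw_{0j}F_j=\sum_im_i(HF)_i=I_{\rm hi}/4.$$

By Markov's inequality, the set $\{\psi\le2F_i\}$ has probability at least $1/2$ under $\pi_i$. Therefore

$$T(HF)_i=\int_0^\infty Q(V-\psi)\,\pi_i\,dt\ge\tfrac12Q(V-2F_i)^+.$$

Apply Lemma 4 with $f=2F$. Each of its two terms is at most $TI_{\rm hi}/2$, so $X_{\max}\le TI_{\rm hi}$.

For any $a\in[0,V]$, splitting the following integral according to whether $\psi>a$ gives

$$\frac T\tau\int_0^\infty\dot\psi\,e^{-t/\tau}dt\le Q(V-a)+\frac{Ta}{\tau}. \tag{16}$$

Now hold the Foster form at $y=V$, starting from rest. Branch $k$ has charge $\mu_kq_k$, where $\tau_k\dot q_k=V-\phi(q_k)$. Since $\dot q_k$ decreases, $a=V-\phi(q_k(T))$ satisfies $Ta/\tau_k\le q_k(T)$. With this $a$ and $\tau=\tau_k$, the right side of (16) is at most $2q_k(T)$. Multiplying by $4\mu_k$ and summing gives $TI_{\rm hi}\le8X_{\max}^{\rm Foster}$. ∎

It remains to compare the two bounds. We sample the equilibrium curve at points where the charge and the remaining voltage both change geometrically.

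*Proof of Theorem 5.* **Upper bound.** Let $\beta(a)=Q(V-a)$, $a_0=V/2$, and $b_j=\beta(a_j)$. As long as $2b_j<\beta(0)$, let $a_{j+1}$ be the largest $a\le a_j/2$ with $\beta(a)\ge2b_j$. Let $N$ be the last index, and put $\Lambda=\log_2(1+\kappa)\ge4$. Since $\beta(0)/b_0\le1+\kappa$, we have $N\le\log_2(b_N/b_0)\le\Lambda$.

At each step, either $a_{j+1}=a_j/2$ or $b_{j+1}=2b_j$. Together with $2a_0=V$ and $2b_N\ge\beta(0)$, this shows that each $a\in[0,V]$ has an index $j$ with $a\le2a_j$ and $\beta(a)\le2b_j$.

Put $s_j=b_j/(Ta_j)$ and $J_j=a_jY(s_j)$. In (16), choose $a$ so that $\beta(a)=Ta/\tau$. For some $j$, the right side is then at most

$$4\min\Big\{b_j,\frac{Ta_j}{\tau}\Big\}\le\frac{8Ta_js_j}{1+s_j\tau}.$$

Summing over $j$ and over the terms of (5) gives

$$I_{\rm hi}\le32\sum_{j=0}^NJ_j. \tag{17}$$

Let $I=I_{\rm lo}$. With the substitution $b=Q(\ell)$, equations (7) and (8) become

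$$TI=\int_0^{Q(V)}\sup_{s>0}\frac1s\Big(Y(s)-\frac{I}{V-\phi(b)}\Big)db.$$

Fix an integer $r\ge0$. The intervals $(b_{j-r}/2,b_{j-r})$, for $r\le j\le N$, are disjoint. On the interval with index $j$ we have $V-\phi(b)\ge2^ra_j$, and we choose $s=s_j$. Since the integrand is nonnegative,

$$\sum_{j=r}^N\frac{b_{j-r}}{b_j}\big(J_j-2^{-r}I\big)^+\le2I. \tag{18}$$

Let $n_r$ be the number of indices with $J_j\ge2^{1-r}I$. These fall into three groups.

- At most $r$ have $j<r$.
- By (18), at most $2^{r+1}\sqrt\Lambda$ have $b_j/b_{j-r}\le\sqrt\Lambda$.
- Since $\sum_{j\ge r}\log_2(b_j/b_{j-r})\le r\Lambda$, at most $2r\Lambda/\log_2\Lambda$ have $b_j/b_{j-r}>\sqrt\Lambda$.

The case $r=0$ of (18) gives $\sum_j(J_j-I)^+\le2I$. Group the values $\min(J_j,I)$ dyadically, down to $2^{1-\bar r}I$ with $\b̄r$ replaced by $\bar r=\lceil\log_2\Lambda\rceil$. We obtain

$$\frac1I\sum_jJ_j\le2+2^{1-\bar r}(\Lambda+1)+\sum_{r=2}^{\bar r}2^{2-r}n_r=O\Big(\sqrt\Lambda\log\Lambda+\frac{\Lambda}{\log\Lambda}\Big).$$

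The right side is $O(\Lambda/\log\Lambda)$, and (17) proves the first statement.

**Lower bound.** Let $V=T=1$, and let $n\ge2$ be the largest integer with $(2n)^n\le\kappa$. Then $n$ is of order $\log\kappa/\log\log\kappa$. Let $q$ be piecewise linear, with $q(0)=0$ and $q(1-2^{-j})=n^j$ for $j=1,\dots,n$, and continue it linearly at both ends. Its slopes lie between $2n$ and $(2n)^n$. Consider the single-material star with

$$Q_j=n^{-j}q,\qquad w_{0j}=2^j.$$

When $y=1$, node $j$ draws at least unit current until it holds unit charge. Hence $X_{\max}\ge n$.

In (4), take $h_i=0$ for $1\le i\le j$ and $h_i=1$ otherwise. This gives

$$Y_\ell(s)\le2^{j+1}+s\sum_{i>j}C_i(\ell).$$

When $2^{-j}\le1-\ell\le2^{1-j}$, we have $4/(1-\ell)\ge2^{j+1}$. This range of $\ell$ therefore contributes at most $n^j\sum_{i>j}n^{-i}\le2/n$ to $A(4)$. The range $1-\ell<2^{-n}$ contributes nothing. Thus $A(4)\le2$, and $I_{\rm lo}\le4$.

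By Theorem 3, the Cauer form has the same data and $X_{\max}\le32$. The two values of $X_{\max}$ differ by a factor of at least $n/32$. By (6), the two values of $I_{\max}$ differ by a factor of at least $n/64$. ∎

## VI. Conclusion

The experiments that define an IREM give large-signal guarantees for diffusion networks of any order. Under mild nonlinearity, they bound the error of the IREM itself. Under arbitrarily strong nonlinearity, they certify a charging current within a factor of 8 of the best robust guarantee. For a single material, the worst-case uncertainty is of order $\log\kappa/\log\log\kappa$.

The results for strong nonlinearity concern voltage limits and delivered charge. They do not bound the waveform error for general inputs, and the constant 8 is not claimed to be optimal. Models with temperature dynamics or general state-dependent conductances lie outside (2) and remain to be treated.
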